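# Finding a Local Solution of the Mangasarian–Stone Program Is CLS-Complete for Bimatrix Games of Rank Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Csizmadia, Illés and Nagy tested their criss-cross algorithm on the linear complementarity problem (LCP) formed by the Karush–Kuhn–Tucker conditions of the Mangasarian–Stone program of a bimatrix game $(A,B)$. Most runs ended in a *local solution* that was not a Nash equilibrium. We ask how hard it is to find any solution of this LCP, whether it is an equilibrium or not.

For binary encoded rational payoffs and exact solutions, we prove that the problem is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, even if $A+B$ has rank at most two. The rank bound is best possible unless all of CLS is solvable in polynomial time, since games of rank one are known to be polynomially solvable.

Mathematics Subject Classification: **90C33, 91A05, 68Q17.**

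## 1 Introduction

Given a square matrix $M$ and a vector $q$, the linear complementarity problem asks for vectors $u,v$ with

$$-Mu+v=q,\qquad u,v\ge 0,\qquad u_iv_i=0\ \text{ for all } i. \tag{1}$$

Csizmadia, Illés and Nagy [7] gave a criss-cross algorithm with **s**-monotone index selection that solves (1), solves its dual, or certifies that $M$ is not sufficient. One of their test problems comes from a bimatrix game $(A,B)$. By a theorem of Mangasarian and Stone [13], the Nash equilibria are the optimal solutions of

$$\min\ \alpha+\beta-x^T(A+B)y\quad\text{s.t.}\quad Ay\le\alpha\mathbf 1,\quad B^Tx\le\beta\mathbf 1,\quad x\in\Delta_m,\quad y\in\Delta_n, \tag{2}$$

and the optimal value is zero. The LCP used in [7, Section 6.2] is the Karush–Kuhn–Tucker (KKT) system of (2). Its solutions need not be equilibria: for $7\times7$ games, 973 of 1000 runs are reported as local solutions with objective value above $0.001$. This suggests the question whether local solutions are easy to find.

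The natural parameter is the *rank* of the game, defined by Kannan and Theobald [11] as the rank of $A+B$. An equilibrium of a game of rank one can be found in polynomial time [1]. Mehta [14] proved PPAD-hardness from rank three on, and Chen and Paparas announced it for rank two (see [1]). These hardness results do not cover local solutions, which form a larger set.

The class CLS was introduced by Daskalakis and Papadimitriou [8]. Fearnley, Goldberg, Hollender and Savani proved that it equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [9], and that finding a KKT point of a quadratic function on a box is CLS-complete [10]. The latter result was recently extended to objectives without squared terms by Anagnostides, Panageas and Yan [2], and to Hessians with two negative eigenvalues in [19, Theorem 6.1]. These reductions are free to choose the objective. In (2), the constraints determine the objective, and Nash's theorem fixes the optimal value.

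This paper shows that finding a local solution is CLS-complete already for games of rank at most two. Our hard programs have general linear constraints instead of a box. In return, they have three properties at once: the objective is bilinear in two separately constrained blocks, the whole Hessian has rank at most four, and the program has the form (2).

In the construction, the two players steer points $p$ and $r$ of the unit square. Each wants to be slightly ahead of the other along a vector field $g$. Once the other variables are eliminated, the objective of (2) is approximately $\frac12|p-r|^2+\frac12\varepsilon^2|g(p)|^2$. We choose $g$ so that both its zeros and the stationary points of its length solve a CLS-hard problem.

All input data are rational and binary encoded. We write $\Delta_m$ for the probability simplex, $\mathbf 1$ for the all-one vector, $e_i$ for the unit vectors and $|\cdot|$ for the Euclidean norm. Furthermore, $t_+=\max(0,t)$ and $\Omega=[0,1]^2$. Polytopes are nonempty, bounded and given by inequalities.

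Section 2 describes local solutions and gives the upper bounds. Section 3 represents splines with exponentially many pieces by linear programs of polynomial size. Section 4 constructs the games and proves the main theorem. A summary closes the paper.

## 2 Bimatrix games and local solutions

Split $\alpha,\beta$ into nonnegative parts and write each equation as two inequalities. Then (2) becomes $\min\{\frac12z^TQz+c^Tz : Pz\le b,\ z\ge0\}$. Its KKT system is (1) with

$$M=\begin{pmatrix}Q&P^T\\-P&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\ b\end{pmatrix}.$$

We denote this problem by $\mathrm{LCP}(A,B)$.

**Definition 2.1** *A pair $(x,y)$ is a* partial minimum *of a function $f$ on $X\times Y$ if $x$ minimizes $f(\cdot,y)$ on $X$ and $y$ minimizes $f(x,\cdot)$ on $Y$. A* local solution *of the game $(A,B)$ is a partial minimum on $\Delta_m\times\Delta_n$ of the total regret*

$$f(x,y)=\max_i(Ay)_i+\max_j(B^Tx)_j-x^T(A+B)y .$$

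Every local minimizer of $f$, and in particular every equilibrium, is a local solution. The next statement is a standard property of bilinear programs [12].

**Proposition 2.1** *The local solutions are exactly the $(x,y)$-parts of the solutions of $\mathrm{LCP}(A,B)$. The other coordinates can be computed from $(x,y)$ in polynomial time.*

**Proof.** The blocks $(x,\beta)$ and $(y,\alpha)$ of (2) share no constraint, and fixing either block leaves a linear program. The KKT system consists of the optimality conditions of these two linear programs. At their optima, $\alpha$ and $\beta$ equal the two maxima in $f$. The multipliers are optimal dual solutions. ■

**Example 2.1** Let $A=B^T=\begin{pmatrix}1&-5\\3&1\end{pmatrix}$. Then $f=4x_1y_1+6x_1y_2+6x_2y_1$. The only equilibrium is $(e_2,e_2)$, while $(e_1,e_1)$ is a local solution of value $4$.

Recall that $M$ is *column sufficient* if $u_i(Mu)_i\le0$ for all $i$ implies that all these products vanish. It is *sufficient* if both $M$ and $M^T$ are column sufficient [6].

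**Proposition 2.2** *The matrix of $\mathrm{LCP}(A,B)$ is sufficient if and only if the game has rank zero.*

**Proof.** If $A+B=0$, then $M$ is skew-symmetric, hence sufficient. Otherwise let $a=(A+B)_{ij}\ne0$. Let $u$ be $1$ at the position of $x_i$, $a$ at the position of $y_j$, and zero elsewhere. Then $u_k(Mu)_k=-a^2$ at both positions. ■

We use the following two results.

**Theorem 1** [1] *A Nash equilibrium of a game of rank at most one can be computed in polynomial time.*

**Theorem 2** [9, Theorems 4.1 and 6.1] *$\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, and the following problem is hard for this class. We are given $\theta,L_0>0$ and arithmetic circuits, evaluable in polynomial time, for a $C^1$ function $F:\Omega\to\mathbb R$ and its gradient. Both are promised to be $L_0$-Lipschitz. Find $w\in\Omega$ such that $|\nabla F(w)+\nu|\le\theta$ for some $\nu$ in the outer normal cone of $\Omega$ at $w$.*

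**Proposition 2.3** *Finding a local solution of an arbitrary bimatrix game is in CLS.*

**Proof.** The problem is in PPAD, because finding an equilibrium is [15].

For PLS, search over pairs of vertices of the $(x,\beta)$-polyhedron and the $(y,\alpha)$-polyhedron of (2). If one block is not optimal given the other, replace it by an optimal vertex. The objective values are rationals of polynomial length, so a suitable scaling and rounding gives a strictly decreasing integer potential. The search can stop only at a local solution. ■

The next lemma lets us construct games on polytopes instead of simplices.

**Lemma 2.1** *Let $X,Y$ be polytopes, let $V(x,y)$ be affine in each argument, and let $p(x),r(y)\in\mathbb R^2$ be affine. Put*

$$\Phi(x)=\max_{y\in Y}V(x,y),\qquad \Psi(y)=\max_{x\in X}\big(p(x)^Tr(y)-V(x,y)\big).$$

*One can construct in polynomial time a bimatrix game of rank at most two, and a linear map that takes each of its local solutions to a partial minimum of $\Phi(x)+\Psi(y)-p(x)^Tr(y)$ on $X\times Y$.*

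**Proof.** Write $X=\{Dx\le d\}$ and $Y=\{Ey\le d'\}$, and choose simplices $S_X\supseteq X$ and $S_Y\supseteq Y$. Let $\nu_X(x)=\max_i\,((Dx-d)_i)_+$, and define $\nu_Y$ in the same way. Hoffman's bound [16, Section 10.4] gives a number $\eta$, computable in polynomial time, with

$$\operatorname{dist}(x,X)\le\eta\,\nu_X(x),\qquad \operatorname{dist}(y,Y)\le\eta\,\nu_Y(y).$$

Let $\ell$ be a Lipschitz constant of both $V$ and $p^Tr$ on $S_X\times S_Y$, and fix $R>3\ell\eta$.

Player 1 chooses $x\in S_X$ and $\mu\ge0$ with $\mathbf 1^T\mu\le R$. Player 2 chooses $y\in S_Y$ and $\lambda\ge0$ with $\mathbf 1^T\lambda\le R$. Player 2 receives

$$\hat V=V(x,y)+\lambda^T(Dx-d)-\mu^T(Ey-d'),$$

and player 1 receives $p(x)^Tr(y)-\hat V$.

Each strategy set is a product of two simplices. We take its polynomially many vertices as the pure strategies. A mixed strategy acts only through its barycenter, and every point of the strategy set is a barycenter. The payoffs sum to $p(x)^Tr(y)$, so the rank is at most two.

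The total regret is $\hat\Phi(x,\mu)+\hat\Psi(y,\lambda)-p(x)^Tr(y)$, where

$$\begin{aligned}
\hat\Phi(x,\mu)&=\max_{y'\in S_Y}\big[V(x,y')-\mu^T(Ey'-d')\big]+R\nu_X(x),\\
\hat\Psi(y,\lambda)&=\max_{x'\in S_X}\big[p(x')^Tr(y)-V(x',y)-\lambda^T(Dx'-d)\big]+R\nu_Y(y).
\end{aligned}$$

If $x\notin X$, projecting $x$ onto $X$ lowers the total regret by at least $(R-3\ell\eta)\nu_X(x)>0$. The same holds for $y$. Thus every local solution has $x\in X$ and $y\in Y$. For $x\in X$, the minimax theorem gives

$$\min_\mu\hat\Phi(x,\mu)=\max_{y'\in S_Y}\big[V(x,y')-R\nu_Y(y')\big]=\Phi(x),$$

because projecting $y'$ onto $Y$ does not decrease the bracket. Likewise $\min_\lambda\hat\Psi(y,\lambda)=\Psi(y)$ for $y\in Y$. Hence the pair $(x,y)$ is the required partial minimum. ■

## 3 Polyhedral lifts of splines

**Definition 3.1** *Let $\chi$ be a function on a polytope $\Gamma$. A* $\delta$-lift *of $\chi$ is a polytope $\Pi$ of triples $(p,t,z)$ whose projection to $p$ is $\Gamma$, and which satisfies*

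$$\big|\min\{t:(p,t,z)\in\Pi\}-\chi(p)\big|\le\delta\qquad\text{for all }p\in\Gamma .$$

*The functions of a family are* liftable *if a $\delta$-lift can be computed in time polynomial in $\log(1/\delta)$ and in the length of their description.*

A liftable function is a uniform limit of convex functions, so it is convex.

The first lemma collects known tools. Part (a) goes back to Ben-Tal and Nemirovski [4], and we prove it with the tent map expansion used by Yarotsky [18]. Part (c) uses the formulation of Balas [3].

**Lemma 3.1**

*(a) Convex quadratic functions are liftable on every polytope.*

*(b) Each of the following operations preserves liftability: a nonnegative combination of polynomially many functions, the maximum of two functions, an affine substitution, and minimization over some of the variables.*

*(c) If $\chi$ is convex on $\Gamma$, and $\Gamma$ is the union of a bounded number of polytopes on each of which $\chi$ is liftable, then $\chi$ is liftable on $\Gamma$.*

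**Proof.** For (b), join sufficiently accurate lifts along their common argument. For a combination, add the equation $t=\sum a_it_i$. For a maximum, add $t\ge t_1$, $t\ge t_2$ and a large upper bound on $t$. A substitution is made directly in the inequalities. Variables that are minimized over become part of $z$.

For (a), a rational $LDL^T$ factorization and (b) reduce the claim to the function $t_0^2$ on $[0,1]$. Use the constraints

$$0\le t_j\le\min(2t_{j-1},\,2-2t_{j-1})\quad(1\le j\le J),\qquad t=t_0-\sum_{j=1}^J4^{-j}t_j .$$

Put $a_j=t_j(1-t_j)\in[0,\frac14]$. Then

$$4a_{j-1}=1-(2t_{j-1}-1)^2\ge1-(1-t_j)^2=t_j+a_j,$$

with equality if $t_j$ is at its upper bound. Hence $t\ge t_0^2+4^{-J}a_J$, and equality is attainable. This is a $4^{-J}$-lift.

For (c), write the lifts of the pieces as $\{w:D_jw\le d_j\}$ in a common space. Their convex hull is described by

$$w=\sum_jw_j,\qquad D_jw_j\le\lambda_jd_j,\qquad\lambda\ge0,\qquad\sum_j\lambda_j=1 .$$

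The hull contains each lift. Since $\chi$ is convex, the inequality $t\ge\chi(p)-\delta$ remains valid on it. ■

We use the Zwart–Powell box spline $Z$. It is the density of

$$\theta_1e_1+\theta_2e_2+\theta_3(e_1+e_2)+\theta_4(e_1-e_2),$$

where the $\theta_j$ are independent and uniform on $[-\frac12,\frac12]$. For $i=1,2$, let $Z_i$ be the density obtained by omitting the term $\theta_ie_i$. The following facts are standard [5].

* The functions $Z,Z_1,Z_2$ are continuous and nonnegative, and they vanish outside $[-\frac32,\frac32]^2$. The integer translates of each of them sum to $1$.
* $Z$ is $C^1$ and even in each coordinate. It is a rational quadratic polynomial on each cell cut out by the lines $\xi_i\in\frac12+\mathbb Z$ and $\xi_1\pm\xi_2\in\mathbb Z$.
* Its partial derivatives are

$$\partial_iZ(\xi)=Z_i(\xi+e_i/2)-Z_i(\xi-e_i/2). \tag{3}$$

In particular, $Z\le1$ and $|\partial_iZ|\le1$. Fix an absolute constant $\kappa\in\mathbb N$ such that $\kappa|\xi|^2+Z(\xi)$ is convex. This function is liftable on every square by Lemma 3.1(a) and (c), because only finitely many of the lines meet $[-\frac32,\frac32]^2$.

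The next lemma evaluates a circuit inside a convex program. Enforcing gates by complementarity terms and geometrically decreasing weights is an idea taken from [10, 14]. Here a margin condition makes the optimal value exact.

**Lemma 3.2** *Let $\ell_i(p,z_1,\dots,z_{i-1})$, $1\le i\le N$, be affine, and define $z^*(p)$ recursively by $z_i^*=(\ell_i(p,z^*))_+$. Let $U(p,z)\in\mathbb R^2$ and $T(p,z)\in\mathbb R$ be affine, and put*

$$\tilde G(p,z)=\big(Z(U(p,z))-T(p,z)\big)_+,\qquad G(p)=\tilde G(p,z^*(p)).$$

*Assume that $|\ell_i(p,z^*(p))|\ge\frac18$ for all $i$ whenever $p\in\Omega$ and $G(p)>0$. Then one can compute in polynomial time a number $K$ such that $K|p|^2+G(p)$ is liftable on $\Omega$.*

**Proof.** Let $a\ge1$ bound the $1$-norms of the linear parts of $\ell_i,U_1,U_2,T$, and put $C=(1+a)^N$. Let $R$ be a bound of polynomial length on all $z_i^*(p)$. On the polytope

$$\Gamma=\{(p,z):\ p\in\Omega,\ \ 0\le z_i\le R,\ \ z_i\ge\ell_i(p,z)\ \text{ for all } i\},$$

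the products $c_i=z_i\,(z_i-\ell_i(p,z))$ are nonnegative. They all vanish at $z=z^*(p)$. We claim that

$$\tilde G(p,z)\ge G(p)-24a^2C^2\sum_ic_i\qquad\text{on }\Gamma . \tag{4}$$

This is clear if $G(p)=0$, so let $G(p)>0$. Put $\sigma_i=z_i-(\ell_i(p,z))_+\ge0$ and $\sigma=\max_i\sigma_i$. We have

$$|z_i-z_i^*|\le\sigma+a\max_{j<i}|z_j-z_j^*|,$$

so $\|z-z^*\|_\infty\le C\sigma$. Consequently $\tilde G(p,z)\ge G(p)-3aC\sigma$. For an index with $\sigma_i=\sigma$, the margin condition gives

$$c_i=\sigma\big(\sigma+|\ell_i(p,z)|\big)\ge\sigma\big(\sigma+(\tfrac18-aC\sigma)_+\big)\ge\frac{\sigma}{8aC}.$$

This proves (4).

Put $w_i=(24a^2C^2+8\kappa a^2)(2Na^2)^{N-i}$ for $0\le i\le N$, and let $K=w_0$. By (4), $K|p|^2+G(p)$ is the minimum, over all $z$ with $(p,z)\in\Gamma$, of

$$\Big[K|p|^2+\sum_{i=1}^Nw_ic_i-\kappa|U|^2\Big]+\max\big(\kappa|U|^2,\ \kappa|U|^2+Z(U)-T\big).$$

The second summand is liftable. By Lemma 3.1, it remains to show that the quadratic function in brackets is convex.

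The quadratic part of $c_i$ is at least $\frac12z_i^2-\frac12a^2\big(|p|^2+\sum_{j<i}z_j^2\big)$. The quadratic part of $|U|^2$ is at most $2a^2(|p|^2+|z|^2)$. Since $\frac12a^2\sum_{j>i}w_j\le w_i/4$, the quadratic part of the bracket is at least

$$\big(\tfrac34w_0-2\kappa a^2\big)|p|^2+\sum_{i=1}^N\big(\tfrac14w_i-2\kappa a^2\big)z_i^2\ \ge\ 0 .\qquad■$$

**Lemma 3.3** *Let $1/h$ be a power of two. Suppose a given Boolean circuit computes binary fixed-point numbers $c_k$ for $k\in\{-2,\dots,1/h+2\}^2$, and let*

$$S(p)=\sum_kc_k\,Z(p/h-k).$$

*Then one can compute in polynomial time a number $K$ such that $K|p|^2+S(p)$ is liftable on $\Omega$.*

**Proof.** The translates of $Z$ sum to $1$. After adding a constant and scaling, we may therefore assume that the $c_k$ are nonnegative integers. Split the sum according to the binary digits of $c_k$ and the residue of $k$ modulo $4$. By Lemma 3.1(b), it is enough to treat

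$$G(p)=\sum_{j\in\mathbb Z_{\ge0}^2}b(j)\,Z(p/h-k^0-4j),$$

where $k^0\in\{-5,\dots,-2\}^2$ and $b(j)\in\{0,1\}$ is computed by a circuit.

Put $\eta=\frac14(p/h-k^0)+\frac12\mathbf 1$. Then $\eta\in[0,2^J]^2$, where $2^J=4/h$. The term with index $j$ vanishes unless $\eta-j\in[\frac18,\frac78]^2$. Hence

$$G(p)=b(\lfloor\eta\rfloor)\,Z\big(4(\eta-\lfloor\eta\rfloor)-2\cdot\mathbf 1\big).$$

In each coordinate separately, put $\eta^{(J)}=\eta$, and compute for $i=J-1,\dots,0$

$$\zeta^{(i)}=\eta^{(i+1)}-2^i,\qquad \eta^{(i)}=\eta^{(i+1)}-2\zeta^{(i)}_+,\qquad \tau^{(i)}=(16\zeta^{(i)}+1)_+-(16\zeta^{(i)})_+ .$$

Each step from $\eta^{(i+1)}$ to $\eta^{(i)}\in[0,2^i]$ is either the identity or the reflection in $2^i$. Thus $\eta^{(0)}$ is the fractional part of $\eta$, or one minus it. Put $U=4\eta^{(0)}-2\cdot\mathbf 1$. The symmetry of $Z$ gives $G(p)=b(\lfloor\eta\rfloor)Z(U)$.

Suppose that $Z(U)>0$. Then every $\zeta^{(i)}$ has distance at least $\frac18$ from the integers. Hence $\tau^{(i)}$ is a bit, and it records whether step $i$ was a reflection. Undoing the recorded reflections, starting from $\frac12$, gives $\lfloor\eta\rfloor+\frac12$. So a NAND circuit of polynomial size computes $b(\lfloor\eta\rfloor)$ from these bits.

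Simulate the NAND of $\tau$ and $\tau'$ by $1-(2\tau+2\tau'-3)_+$, and let $T$ be one minus the value of the last NAND gate. If $Z(U)>0$, then $T=1-b(\lfloor\eta\rfloor)$, and all arguments of $(\cdot)_+$ in the circuit have absolute value at least $\frac18$. Moreover, $T\ge0$ for every $p$. As $0\le Z\le1$, we get $G(p)=(Z(U)-T)_+$ on all of $\Omega$, and Lemma 3.2 applies. ■

The number $K$ does not depend on the accuracy $\delta$ of the lift. This allows us to choose $\delta$ last.

## 4 Games of rank two

### 4.1 The vector field

First we move the solutions of the problem in Theorem 2 away from the boundary.

**Lemma 4.1** *The following problem is CLS-hard. We are given an integer $L$ and a $C^1$ function $H$ on $[-\frac14,\frac54]^2$, with $H$ and $\nabla H$ evaluable in polynomial time. It is promised that $1\le H\le L$, that $|\nabla H|\le L$, that $\nabla H$ is $L$-Lipschitz, and that*

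$$\partial_iH(p)\ge1\ \text{ if }p_i\ge\tfrac78,\qquad\partial_iH(p)\le-1\ \text{ if }p_i\le\tfrac18. \tag{5}$$

*Find $p\in\Omega$ with $|\nabla H(p)|<2$.*

**Proof.** Take an instance of the problem in Theorem 2, where we may assume $\theta\le1$. Extend $F$ to $[-1,2]^2$ one variable at a time, by $F(-t)=2F(0)-F(t)$ and $F(1+t)=2F(1)-F(1-t)$. The extension is $C^1$. We can compute a bound $L_1\ge1$ on $|F|$, on $|\nabla F|$ and on the Lipschitz constant of $\nabla F$.

Let $\pi$ be the projection onto $\Omega$, let $\lambda=8L_1^2/\theta$, and put

$$\tilde F(w)=F(w)+\tfrac\lambda2|w-\pi(w)|^2,\qquad\text{so that}\qquad\nabla\tilde F(w)=\nabla F(w)+\lambda(w-\pi(w)).$$

If $|\nabla\tilde F(w)|\le\theta/2$, then $|w-\pi(w)|\le2L_1/\lambda=\theta/(4L_1)$. Hence

$$|\nabla F(\pi(w))+\lambda(w-\pi(w))|\le\theta,$$

and $\pi(w)$ solves the original instance. If $w_i\ge\frac54$, then $\partial_i\tilde F(w)\ge\lambda/4-L_1\ge1$. The case $w_i\le-\frac14$ is symmetric. We may therefore take $H(p)=\frac2\theta\tilde F(2p-\frac12\mathbf 1)$ plus a suitable constant, with a sufficiently large $L$. ■

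Fix such an instance $H$. We construct a spline field that points into the square. Wherever $|\nabla H|\ge2$, its length increases in the direction of $\nabla H$.

**Lemma 4.2** *One can construct in polynomial time a field $g=(g_1,g_2)$, whose components are splines as in Lemma 3.3, such that for all $p\in\Omega$:*

*(a) $g_i(p)\le-\frac1{2L}$ if $p_i\ge\frac{15}{16}$, and $g_i(p)\ge\frac1{2L}$ if $p_i\le\frac1{16}$;*

*(b) if $|\nabla H(p)|\ge2$, then the function $E=|g|^2$ satisfies $\nabla E(p)^T\nabla H(p)\ge3|\nabla H(p)|$.*

**Proof.** Let

$$\gamma=-\frac{H\,\nabla H}{\max(1,|\nabla H|)}.$$

This field is $2L^2$-Lipschitz, and $|\gamma|=H$ wherever $|\nabla H|\ge1$. Let $1/h$ be the least power of two above $C_0L^4$, where $C_0$ is a large absolute constant. Fixed-point vectors $c_k$ with $|c_k-\gamma(hk)|\le h^2$ can be computed in polynomial time, and hence by a Boolean circuit of polynomial size. Put

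$$g(p)=\sum_kc_kZ(p/h-k).$$

The vector $g(p)$ is a convex combination of those $c_k$ with $\|hk-p\|_\infty\le2h$. By (5), $\gamma_i\le-1/L$ where $p_i\ge\frac78$, and $\gamma_i\ge1/L$ where $p_i\le\frac18$. This gives (a).

For (b), formula (3) yields

$$\partial_ig(p)=\sum_kD_k\,Z_i(p/h-k-e_i/2),\qquad D_k=\frac{c_{k+e_i}-c_k}{h}.$$

This is again a convex combination. For every contributing $k$, the points $hk$ and $h(k+e_i)$ lie within $2h$ of $p$ in each coordinate. With absolute constants, we thus have $D_k=O(L^2)$ and $2g(p)-c_k-c_{k+e_i}=O(L^2h)$. At both points $|\nabla H|\ge1$, so $|c_k|^2=H(hk)^2+O(Lh^2)$, and likewise for $k+e_i$. Therefore

$$2g(p)^TD_k=\frac{|c_{k+e_i}|^2-|c_k|^2}{h}+O(L^4h)=\partial_i(H^2)(p)+O(L^4h).$$

Averaging over $k$ gives $|\nabla E(p)-2H(p)\nabla H(p)|\le1$, if $C_0$ is large enough. It follows that

$$\nabla E(p)^T\nabla H(p)\ge2|\nabla H(p)|^2-|\nabla H(p)|\ge3|\nabla H(p)|.\qquad■$$

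### 4.2 The game and auxiliary lemmas

By Lemma 3.3, there is a $K\ge1$ such that the four functions $K|p|^2\pm g_i(p)$ are liftable on $\Omega$. Compute a number $\Lambda\ge\max(2,K,L)$ of polynomial length that bounds $|g|$, $\|Dg\|$ and the Lipschitz constant of $Dg$ on $\Omega$. This is possible because these three quantities are at most an absolute constant times $L/h^2$.

From now on, the factors hidden in $O(\cdot)$ are fixed polynomials in $\Lambda$. We put

$$\varepsilon=\Lambda^{-C_1},\qquad\delta=\varepsilon^6,$$

where the absolute constant $C_1\in\mathbb N$ is large enough for the finitely many estimates below.

For $p,r\in\Omega$ and $s\in\Sigma=[-1,2]^2$, define

$$W(p,r,s)=\tfrac12|p|^2-\tfrac14|r-p|^2-\tfrac18|s-p|^2+\tfrac\varepsilon2(r-s)^Tg(p).$$

Expanding the squares gives

$$W=\sum_{i=1}^2\sum_\pm\omega_i^\pm\,\big(K|p|^2\pm g_i(p)\big)+\tfrac12p^Tr+\tfrac14p^Ts-\big(\tfrac14|r|^2+\tfrac18|s|^2\big), \tag{6}$$

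where

$$\omega_i^\pm=\frac1{32K}\pm\frac\varepsilon4(r_i-s_i)\in[0,1].$$

Thus $W$ is convex in $p$ and concave in $(r,s)$. Completing the squares instead gives

$$W=\tfrac12|p|^2+\tfrac34\varepsilon^2E(p)-\tfrac14|r-p-\varepsilon g(p)|^2-\tfrac18|s-p+2\varepsilon g(p)|^2. \tag{7}$$

Finally, let

$$\varphi(p)=\max_{r\in\Omega,\,s\in\Sigma}W(p,r,s),\qquad\psi(r)=\min_{s\in\Sigma}\,\max_{p\in\Omega}\,\big(p^Tr-W(p,r,s)\big).$$

**Lemma 4.3** *One can construct in polynomial time a bimatrix game of rank at most two, and a linear map that takes each of its local solutions to a pair $p,r\in\Omega$ with*

$$\varphi(p)-p^Tr\le\varphi(p')-p'^Tr+10\delta\qquad\text{for all }p'\in\Omega, \tag{8}$$

$$\psi(r)-p^Tr\le\psi(r')-p^Tr'+10\delta\qquad\text{for all }r'\in\Omega. \tag{9}$$

**Proof.** Form $X$ by joining $\delta$-lifts of the four functions $K|p|^2\pm g_i(p)$ along $p$. Denote their value coordinates by $t_i^\pm$. Let $Y$ be a $\delta$-lift of $\frac14|r|^2+\frac18|s|^2$ on $\Omega\times\Sigma$, with value coordinate $t$. The function

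$$V(x,y)=\sum_{i,\pm}\omega_i^\pm t_i^\pm+\tfrac12p^Tr+\tfrac14p^Ts-t$$

is affine in $x$ and in $y$. We apply Lemma 2.1 with the coordinate projections $p$ and $r$.

Call $x$ *tight* if all $t_i^\pm$ are minimal for its $p$. Call $y$ *tight* if $t$ is minimal for its $(r,s)$. By (6), $|V-W|\le5\delta$ on tight pairs. Making $x$ tight does not increase $V$, and making $y$ tight does not decrease it. Consequently, all $x\in X$ and $y\in Y$ satisfy

$$\Phi(x)\ge\varphi(p)-5\delta,\qquad\Psi(y)\ge\psi(r)-5\delta .$$

Conversely, over every $p'$ there is a tight $x'$ with $\Phi(x')\le\varphi(p')+5\delta$. Over every $r'$, the best choice of $s$ gives a tight $y'$ with $\Psi(y')\le\psi(r')+5\delta$. Comparing a partial minimum $(x,y)$ with $(x',y)$ and with $(x,y')$ proves (8) and (9). ■

**Lemma 4.4** *For $p\in\Omega$ we have*

$$\varphi(p)=\tfrac12|p|^2+\tfrac34\varepsilon^2E(p). \tag{10}$$

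*For $r,r+d\in\Omega$ we have*

$$\psi(r+d)\le\psi(r)+\big(r-\tfrac14\varepsilon^2\nabla E(r)\big)^Td+O(\varepsilon^3|d|+|d|^2). \tag{11}$$

**Proof.** Since $\varepsilon|g|\le\frac1{16}$, Lemma 4.2(a) gives $p+\varepsilon g(p)\in\Omega$. Also $p-2\varepsilon g(p)\in\Sigma$. So the last two squares in (7) can be made zero, which proves (10).

The function $p^Tr-W$ is concave in $p$ and convex in $s$. By the minimax theorem and (7),

$$\psi(r)=\tfrac12|r|^2-\tfrac14\min_{p\in\Omega}\Theta_r(p),\qquad\Theta_r(p)=|r-p+\varepsilon g(p)|^2+\varepsilon^2E(p).$$

Let $p^*$ be a minimizer, and put $\rho=r-p^*+\varepsilon g(p^*)$. From $\Theta_r(p^*)\le\Theta_r(r)=O(\varepsilon^2)$ we get $\rho=O(\varepsilon)$ and $p^*-r=O(\varepsilon)$. Hence

$$\nabla\Theta_r(p^*)=-2\rho+2\varepsilon Dg(p^*)^T\rho+\varepsilon^2\nabla E(p^*)=-2\rho+O(\varepsilon^2). \tag{12}$$

If $p_i^*=1$, then $\rho_i\le-\varepsilon/(2L)$ by Lemma 4.2(a). This makes $\partial_i\Theta_r(p^*)$ positive, contrary to minimality. The case $p_i^*=0$ is excluded in the same way. So $p^*$ is interior, and (12) vanishes. This first gives $\rho=O(\varepsilon^2)$, and then

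$$\rho=\tfrac12\varepsilon^2\nabla E(r)+O(\varepsilon^3). \tag{13}$$

The gradient of $\Theta_r(p)-|r-p|^2$ is $O(\varepsilon)$-Lipschitz. Hence $\Theta_r(p)\ge\Theta_r(p^*)+\frac12|p-p^*|^2$ on $\Omega$. The map $p\mapsto p-\varepsilon g(p)$ is $2$-Lipschitz, so every $p\in\Omega$ satisfies

$$\begin{aligned}
\Theta_{r+d}(p)&=\Theta_r(p)+2d^T(r-p+\varepsilon g(p))+|d|^2\\
&\ge\Theta_r(p^*)+\tfrac12|p-p^*|^2+2d^T\rho-4|d|\,|p-p^*|\\
&\ge\Theta_r(p^*)+2d^T\rho-8|d|^2 .
\end{aligned}$$

Therefore $\psi(r+d)\le\psi(r)+(r-\rho/2)^Td+\frac52|d|^2$. Substituting (13) gives (11). ■

### 4.3 Completeness of the problem

**Theorem 3** *Finding an exact solution of $\mathrm{LCP}(A,B)$, or equivalently a local solution of $(A,B)$, is CLS-complete for binary encoded rational games. It remains CLS-complete for games of rank at most two. For games of rank at most one it is solvable in polynomial time.*

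**Proof.** The two problems are equivalent by Proposition 2.1. Membership in CLS is Proposition 2.3. The last statement follows from Theorem 1, because equilibria are local solutions.

For hardness, take an instance $H$ of Lemma 4.1 and construct the game of Lemma 4.3. The parameters are chosen in the order $h,K,\Lambda,\varepsilon,\delta$, and each has polynomial length. The construction therefore takes polynomial time. Let $p,r$ come from any local solution. We show that $|\nabla H(p)|<2$.

Taking $p'=r$ in (8) and using (10), we obtain

$$\tfrac12|p-r|^2\le\tfrac34\varepsilon^2E(r)+10\delta,\qquad\text{so}\qquad p-r=O(\varepsilon).$$

Assume to the contrary that $|\nabla H(p)|\ge2$, and let

$$d=-\varepsilon^3\,\frac{\nabla H(p)}{|\nabla H(p)|}.$$

By (5), $d_i>0$ implies $p_i<\frac78$, and $d_i<0$ implies $p_i>\frac18$. Thus both $p+d$ and $r+d$ lie in $\Omega$. Apply (8) with $p'=p+d$ and (9) with $r'=r+d$. Lemma 4.4 gives

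$$\begin{aligned}
0&\le\big(p-r+\tfrac34\varepsilon^2\nabla E(p)\big)^Td+O(\varepsilon^6),\\
0&\le\big(r-p-\tfrac14\varepsilon^2\nabla E(r)\big)^Td+O(\varepsilon^6).
\end{aligned}$$

Add these inequalities, and use $\nabla E(r)=\nabla E(p)+O(\varepsilon)$ and Lemma 4.2(b):

$$0\le\tfrac12\varepsilon^2\,\nabla E(p)^Td+O(\varepsilon^6)\le-\tfrac32\varepsilon^5+O(\varepsilon^6).$$

The right-hand side is negative by the choice of $\varepsilon$. This contradiction shows that $p$ solves the instance $H$. ■

**Corollary 4.1** *Solving an LCP with a rational P-matrix reduces in polynomial time to solving $\mathrm{LCP}(A,B)$ for a single game of rank at most two. On the other hand, solving $\mathrm{LCP}(A,B)$ for arbitrary games is not PPAD-hard unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$.*

**Proof.** The P-matrix LCP is in CLS [8], so Theorem 3 gives the first statement. The second follows from membership in PLS. ■

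## 5 Summary

We have classified the bimatrix test problem of [7] by the rank of the game. At rank zero its matrix is sufficient. At rank one the matrix is not sufficient, but a solution can be found in polynomial time. Once rank two is allowed, the problem is CLS-complete. Accepting local solutions thus lowers the complexity of general bimatrix games from PPAD to exactly $\mathrm{PPAD}\cap\mathrm{PLS}$. Any pivot algorithm that solved these LCPs in polynomial time, even only at rank two, would solve every problem in that class in polynomial time.

The hardness concerns exact solutions. For payoffs in $[0,1]$, alternating linear programming reaches, in $O(1/\theta)$ steps, a pair at which neither block can lower the total regret by more than $\theta$. We leave open whether Theorem 3 also holds for the stationary points of the maximum of the two regrets, which are used by Tsaknakis and Spirakis [17].
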